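\documentclass{article}
\usepackage{amssymb,amsmath}

\title{Compatible extensions and saturation:\\ fuzzy extension theorems for left--continuous t--norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill\rule{2mm}{2mm}\vspace*{4mm}}

\begin{document}
\maketitle

\begin{abstract}
Duggan's General Extension Theorem is proved for closed upward and arc--receptive classes of fuzzy relations, over an arbitrary left--continuous t--norm $\ast$. This removes a hypothesis from Georgescu's extension theorem and solves a problem posed by her. For classes which also accept suitable weighted arcs, such as the fuzzy preorders, the existence of a total extension is improved to the existence of a \emph{saturated} one. Among the properties of fuzzy preorders inherited by subsets, saturation is shown to be the strongest that a $\ast$--compatible extension can always achieve. The strongest such property is also found for intersection representations in which every infimum is attained.
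\end{abstract}

\section{Introduction}

Szpilrajn's theorem \cite{szpilrajn} says that an incomplete strict ranking can always be completed. Hansson \cite{hansson} proved its analogue for preorders, and Suzumura \cite{suzumura} identified consistency as the exact condition under which a preference has a transitive completion respecting its strict part. Dushnik and Miller \cite{dushnik} and Donaldson and Weymark \cite{donaldson} showed that an order or a preorder can be recovered by intersecting its completions. Duggan \cite{duggan} derived all these facts from one theorem on classes of relations.

For fuzzy preferences one must first decide what a completion is. Zadeh \cite{zadeh} asks for totality: of two opposite degrees of preference, one is positive. H\"ohle and Blanchard \cite{hohle} and Bodenhofer and Klawonn \cite{bk} obtained Szpilrajn theorems for a stronger axiom, based on the residuum and called $\ast$--linearity below. The paper \cite{bk} compares several axioms with respect to extension, intersection and maximality. In particular, it finds that strong totality (one of the two degrees equals $1$) is suitable essentially only for the minimum t--norm, and that $\ast$--linear orderings need not be maximal. Alcantud and D\'{\i}az \cite{ad1}, \cite{ad2} studied conditional extensions and intersection representations of fuzzy preorders. Their notions of compatibility come from a decomposition into strict preference and indifference, and differ from the one used here.

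Our starting point is Georgescu's paper \cite{georgescu}, which introduced $\ast$--compatible extensions and $\ast$--consistency for a left--continuous t--norm $\ast$. Its main theorem is a fuzzy form of the existence part of Duggan's result. It assumes that $\ast$--compatibility is transitive on the class considered, and for the class of fuzzy preorders this is false unless $\ast$ is the minimum (Example \ref{ex:fail}). The extension it produces is only asserted to be total. The intersection part of Duggan's result is left as the first open problem of \cite{georgescu}.

We improve this theorem in all three respects, for every left--continuous t--norm. We also determine where the improvement must stop: instead of testing given linearity axioms, we find the strongest one among all those inherited by subsets.

Sections 2 and 3 contain the crisp background, the notation and the statement of Georgescu's theorem. Two extension theorems are proved in Section 4. Theorem \ref{th:A} gives Duggan's intersection formula for closed upward and arc--receptive classes, with no transitivity assumption on compatibility. Theorem \ref{th:B} concerns classes which also accept suitable weighted arcs. It provides a \emph{saturated} extension, and an intersection representation by \emph{nearly saturated} extensions. Section 5 applies these results to the usual classes and describes saturation for all continuous t--norms. Section 6 proves that, for fuzzy preorders, neither conclusion of Theorem \ref{th:B} holds for a stronger property inherited by subsets. It also computes the best degree of totality that can be guaranteed, and the intersection of all saturated $\ast$--transitive $\ast$--compatible extensions.

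\section{The crisp extension theorems}

Let $R,Q$ be crisp relations on a set $X$, and let $T(R)$ be the transitive closure of $R$. One calls $Q$ a \emph{compatible extension} of $R$ if $R\subseteq Q$ and the asymmetric part of $R$ is contained in that of $Q$. If this holds for $Q=T(R)$, then $R$ is \emph{consistent}. A class of relations is \emph{closed upward} if it contains the union of each of its non--empty chains. It is \emph{arc--receptive} if it contains $T(Q\cup\{(x,y)\})$ whenever $Q$ is a transitive member, $x\neq y$ and $(y,x)\notin Q$.

\begin{theorem}[Duggan \cite{duggan}]\label{th:duggan}
Suppose that $R$ is consistent and that $T(R)$ belongs to a closed upward and arc--receptive class $\mathcal R$. Then $T(R)$ is the intersection of the total transitive members of $\mathcal R$ which are compatible extensions of $R$.
\end{theorem}

The class of strict partial orders gives the theorems of Szpilrajn and Dushnik--Miller. The class of preorders gives those of Hansson and Donaldson--Weymark, and the class of transitive relations gives Suzumura's theorem. Our proofs do not use Theorem \ref{th:duggan}.

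\section{Preliminaries on t--norms and fuzzy relations}

Throughout the paper $\ast$ is a left--continuous t--norm, that is, a commutative, associative and monotone operation on $[0,1]$ which has unit $1$ and distributes over suprema \cite{hajek}, \cite{klement}. Its residuum and negation are determined by
\[
c\le a\to b \iff a\ast c\le b,\qquad \neg a=a\to 0 .
\]
Thus $a\ast\neg a=0$ and $a\le\neg\neg a$. The negation is \emph{involutive} if $\neg\neg a=a$ for all $a$. In formulas $\ast$ binds more strongly than $\vee$, $\wedge$ and $\to$. The only t--norm with $a\ast a=a$ for all $a$ is the G\"odel t--norm $\wedge$.

A \emph{fuzzy relation} on a non--empty set $X$ is a map $Q:X^2\to[0,1]$. Inclusion, union and intersection are defined pointwise. We call $Q$

$\bullet$ \emph{reflexive} (\emph{irreflexive}) if all the values $Q(x,x)$ are $1$ (are $0$);

$\bullet$ $\ast$--\emph{transitive} if $Q(x,y)\ast Q(y,z)\le Q(x,z)$ for all $x,y,z$;

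$\bullet$ a \emph{fuzzy preorder} if it is reflexive and $\ast$--transitive;

$\bullet$ \emph{total} if $Q(x,y)\vee Q(y,x)>0$ whenever $x\ne y$;

$\bullet$ $\ast$--\emph{linear} if $\neg Q(y,x)\le Q(x,y)$ whenever $x\neq y$;

$\bullet$ \emph{strongly total} if $Q(x,y)\vee Q(y,x)=1$ whenever $x\ne y$.

The smallest $\ast$--transitive relation containing $R$ is denoted by $T(R)$. As is well known, $T(R)(x,y)$ is the supremum of the \emph{weights} $R(z_0,z_1)\ast\dots\ast R(z_{n-1},z_n)$ of the \emph{paths} $x=z_0,\dots,z_n=y$, $n\ge1$.

Let $\widehat Q$ be obtained from $Q$ by setting its diagonal values equal to $1$. If $Q$ is $\ast$--transitive, then $\widehat Q$ is a fuzzy preorder and
\begin{equation}\label{eq:hat}
\widehat Q(a,x)\ast Q(x,y)\ast\widehat Q(y,b)\le Q(a,b)\qquad(a,b,x,y\in X).
\end{equation}

Following \cite{georgescu}, $Q$ is a $\ast$--\emph{compatible extension} of $R$ if
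\[
R\subseteq Q\quad\text{and}\quad Q(x,y)\ast R(y,x)\le R(x,y)\quad\text{for all }x,y\in X,
\]
and $R$ is $\ast$--\emph{consistent} if $T(R)$ is such an extension. Every $\ast$--transitive relation is $\ast$--consistent.

Closed upward classes are defined as in Section 2. Let $Q[x,y]$ be $Q$ with its value at $(x,y)$ replaced by $1$. A class $\mathcal R$ of fuzzy relations on $X$ is \emph{arc--receptive} if $T(Q[x,y])\in\mathcal R$ whenever $Q\in\mathcal R$ is $\ast$--transitive, $x\neq y$ and $Q(x,y)=Q(y,x)=0$.\footnote{In \cite{georgescu} only one of these two values is required to vanish. A class which is arc--receptive in that sense is also arc--receptive in ours.}

\begin{theorem}[{\cite[Theorem 4.18]{georgescu}}]\label{th:G}
Assume that

(i) $\mathcal R$ is closed upward and arc--receptive;

(ii) ``being a $\ast$--compatible extension of'' is a transitive relation on $\mathcal R$.

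\noindent Then each $\ast$--transitive member of $\mathcal R$ has a total, $\ast$--transitive and $\ast$--compatible extension in $\mathcal R$.
\end{theorem}

We write $M(p,q)$ for the reflexive relation on a two--element set $\{x,y\}$ with value $p$ at $(x,y)$ and value $q$ at $(y,x)$. It is always a fuzzy preorder.

\begin{example}\label{ex:fail}
Suppose $\ast\ne\wedge$ and choose $a$ with $a\ast a<a$. Then $M(a,a)$ is a $\ast$--compatible extension of $M(a,a\ast a)$, and $M(a,1)$ is one of $M(a,a)$. But $M(a,1)$ is not a $\ast$--compatible extension of $M(a,a\ast a)$, because $1\ast a>a\ast a$. Hence (ii) fails for the class of fuzzy preorders, already on two alternatives.
\end{example}

\section{Conservative extensions and saturation}

In this section we replace $\ast$--compatibility by a stronger relation between extensions, which is transitive for every left--continuous t--norm. We then determine how far one degree of preference can be raised within this relation. The extension theorems follow by adding arcs to a maximal element. This scheme goes back to Szpilrajn. It is used for classes in \cite{duggan}, \cite{georgescu}, and with weighted arcs in the theory of fuzzy orderings \cite{hohle}, \cite{bk}.

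For $p,q\in[0,1]$ put
\[
\sigma(p,q)=\bigwedge_{0\le w\le q}(w\to w\ast p).
\]
For a fuzzy relation $Q$ we write $\sigma_Q(x,y)=\sigma(Q(x,y),Q(y,x))$.

\begin{lemma}\label{lem:sigma}
(i) $p\vee\neg q\le\sigma(p,q)$. In particular $\sigma(p,0)=1$.

(ii) For $c\geq p$, we have $c\le\sigma(p,q)$ iff $w\ast c=w\ast p$ for all $w\le q$.

(iii) $\sigma(p,q)$ is non--decreasing in $p$ and non--increasing in $q$.
\end{lemma}

\begin{proof}
By residuation, $c\le\sigma(p,q)$ iff $w\ast c\le w\ast p$ for all $w\le q$. This gives (ii) and (iii). The condition holds for $c=p$. It also holds for $c=\neg q$, since $w\ast\neg q\le q\ast\neg q=0$.
\end{proof}

\begin{definition}
A fuzzy relation $Q$ is \emph{saturated} if $Q(x,y)=\sigma_Q(x,y)$ for all $x\ne y$. It is \emph{nearly saturated} if there are $f,g:X\to[0,1]$ and $\alpha\in[0,1]$ such that $f(x)\ast g(x)\le\alpha$ for all $x$, and
\begin{equation}\label{eq:near}
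Q(x,y)=\sigma_Q(x,y)\wedge\big(f(x)\ast g(y)\to\alpha\big)\qquad\text{for all }x\ne y .
\end{equation}
\end{definition}

Saturation says that any increase of $Q(x,y)$ would be detected on multiplying by some degree $w\le Q(y,x)$. For relations with values in $\{0,1\}$ it is ordinary totality.

\begin{lemma}\label{lem:total}
(i) A saturated relation is $\ast$--linear and nearly saturated.

(ii) If $Q$ is nearly saturated and $x\ne y$, then $Q(x,y)=\sigma_Q(x,y)$ or $Q(y,x)=\sigma_Q(y,x)$. In particular $Q$ is total.
\end{lemma}

\begin{proof}
(i) Use Lemma \ref{lem:sigma} (i) for the first assertion, and take $\alpha=1$ for the second.

(ii) By symmetry assume $f(x)\le f(y)$. Then $f(x)\ast g(y)\le f(y)\ast g(y)\le\alpha$, so the last term of (\ref{eq:near}) is $1$ and $Q(x,y)=\sigma_Q(x,y)$. Since $\sigma(0,0)=1$, the values $Q(x,y)$ and $Q(y,x)$ cannot both vanish.
\end{proof}

\begin{definition}
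$Q$ is a \emph{conservative extension} of $P$, written $P\sqsubseteq Q$, if $P\subseteq Q$ and, for all $x,y\in X$,

(C1) $Q(x,x)=P(x,x)$;

(C2) $w\ast Q(x,y)=w\ast P(x,y)$ for all $w\le P(y,x)$;

(C3) $Q(x,y)\ast Q(y,x)=P(x,y)\ast P(y,x)$.
\end{definition}

By Lemma \ref{lem:sigma} (ii), (C2) is equivalent to $Q(x,y)\le\sigma_P(x,y)$. Condition (C3) says that no degree of indifference is changed.

\begin{lemma}\label{lem:cons}
(i) The relation $\sqsubseteq$ is reflexive and transitive.

(ii) If $P$ is a $\ast$--compatible extension of $R$ and $P\sqsubseteq Q$, then $Q$ is a $\ast$--compatible extension of $R$.

(iii) The class of $\ast$--transitive conservative extensions of $P$ is closed upward.
\end{lemma}

\begin{proof}
(i) Only the transitivity of (C2) needs a comment. Let $P\sqsubseteq Q\sqsubseteq S$ and $w\le P(y,x)$. Then $w\le Q(y,x)$, so $w\ast S(x,y)=w\ast Q(x,y)=w\ast P(x,y)$.

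(ii) Since $R(y,x)\le P(y,x)$, condition (C2) gives
\[
Q(x,y)\ast R(y,x)=P(x,y)\ast R(y,x)\le R(x,y).
\]

(iii) Let $Q$ be the union of a non--empty chain $(Q_i)$ in this class. As $\ast$ distributes over suprema and any two members of the chain are comparable,
\begin{equation}\label{eq:chain}
Q(a,b)\ast Q(a',b')=\bigvee_i Q_i(a,b)\ast Q_i(a',b')\qquad(a,b,a',b'\in X).
\end{equation}
This yields $\ast$--transitivity and (C3). Distributivity yields (C2), and (C1) is clear.
\end{proof}

For a $\ast$--transitive $Q$, distinct $x,y\in X$ and $c\in[0,1]$ define
\[
Q\langle x,y;c\rangle(a,b)=Q(a,b)\vee\big(\widehat Q(a,x)\ast c\ast\widehat Q(y,b)\big).
\]

\begin{proposition}\label{prop:arc}
Let $Q$ be $\ast$--transitive, $x\neq y$ and $S=Q\langle x,y;c\rangle$.

(i) $S$ is the smallest $\ast$--transitive relation containing $Q$ whose value at $(x,y)$ is at least $c$. In particular $Q\langle x,y;1\rangle=T(Q[x,y])$.

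(ii) $S(x,y)=Q(x,y)\vee c$ and $S(y,x)=Q(y,x)$.

(iii) If $Q(x,y)\le c\le\sigma_Q(x,y)$, then $Q\sqsubseteq S$.
\end{proposition}

\begin{proof}
Put $p=Q(x,y)$, $q=Q(y,x)$ and $k(a,b)=\widehat Q(a,x)\ast\widehat Q(y,b)$. Then $S(a,b)=Q(a,b)\vee c\ast k(a,b)$. Assertion (ii) follows from $k(x,y)=1$ and $k(y,x)=q\ast q\le q$.

(i) Each of the products
\[
Q(a,b)\ast k(b,d),\qquad k(a,b)\ast Q(b,d),\qquad k(a,b)\ast k(b,d)
\]
is at most $k(a,d)$. For the first two this follows from the $\ast$--transitivity of $\widehat Q$. For the third, omit the factors $\widehat Q(y,b)$ and $\widehat Q(b,x)$. Expanding $S(a,b)\ast S(b,d)$ now shows that $S$ is $\ast$--transitive. Any $\ast$--transitive $S'\supseteq Q$ with $S'(x,y)\ge c$ contains $S$, by (\ref{eq:hat}) applied to $S'$.

(iii) By (\ref{eq:hat}) and the $\ast$--transitivity of $\widehat Q$,
\[
k(a,b)\ast p\le Q(a,b),\qquad k(a,b)\ast\widehat Q(b,a)\le\widehat Q(y,x)=q .
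\]
Let $w\le\widehat Q(b,a)$. Then $w\ast k(a,b)\le q$, and Lemma \ref{lem:sigma} (ii) gives
\begin{equation}\label{eq:key}
w\ast k(a,b)\ast c=w\ast k(a,b)\ast p\le w\ast Q(a,b).
\end{equation}
Hence $w\ast S(a,b)=w\ast Q(a,b)$. This proves (C2), and the case $a=b$, $w=1$ proves (C1).

For (C3), expand $S(a,b)\ast S(b,a)$ as a supremum of four terms. One term is $Q(a,b)\ast Q(b,a)$, and by (\ref{eq:key}) the two mixed terms do not exceed it. The last term is $w_0\ast c\ast c$, where
\[
w_0=k(a,b)\ast k(b,a)\le\widehat Q(y,b)\ast\widehat Q(b,x)\le q .
\]
Applying Lemma \ref{lem:sigma} (ii) first to $w_0$ and then to $w_0\ast p$, we get
\[
w_0\ast c\ast c=w_0\ast p\ast c=w_0\ast p\ast p\le Q(a,b)\ast Q(b,a).
\]
Thus (C3) holds.
\end{proof}

\begin{corollary}\label{cor:max}
A $\ast$--transitive relation is saturated iff it has no $\ast$--transitive conservative extension other than itself.
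\end{corollary}

\begin{proof}
If $Q$ is saturated and $Q\sqsubseteq S$, then $S=Q$ by (C1) and (C2). If $Q(x,y)<\sigma_Q(x,y)$ for some $x\ne y$, apply Proposition \ref{prop:arc} with $c=\sigma_Q(x,y)$.
\end{proof}

\begin{lemma}\label{lem:zorn}
Let $\mathcal R$ be closed upward, let $P\in\mathcal R$ be $\ast$--transitive and let $D\subseteq X^2$. Then
\[
\mathcal C_D=\{Q\in\mathcal R\mid Q\text{ is $\ast$--transitive},\ P\sqsubseteq Q,\ Q=P\text{ on }D\}
\]
has a maximal member with respect to inclusion.
\end{lemma}

\begin{proof}
The class contains $P$, and it is closed upward by Lemma \ref{lem:cons} (iii). Zorn's Lemma applies.
\end{proof}

\begin{theorem}\label{th:A}
Let $\ast$ be any left--continuous t--norm and $\mathcal R$ a closed upward and arc--receptive class on $X$. Let $R$ be $\ast$--consistent, with $T(R)\in\mathcal R$. For every $u\in X$ there is a total, $\ast$--transitive and $\ast$--compatible extension $Q_u\in\mathcal R$ of $R$ such that
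\[
T(R)\sqsubseteq Q_u\qquad\text{and}\qquad Q_u(u,b)=T(R)(u,b)\quad\text{for all }b\in X .
\]
Consequently $T(R)=\bigcap_{u\in X}Q_u$, and $T(R)$ is the intersection of all total, $\ast$--transitive and $\ast$--compatible extensions of $R$ in $\mathcal R$.
\end{theorem}

\begin{proof}
Put $P=T(R)$ and $D=\{u\}\times X$, and let $Q$ be maximal in $\mathcal C_D$. By Lemma \ref{lem:cons} (ii), $Q$ is a $\ast$--compatible extension of $R$.

Suppose that $Q(x,y)=Q(y,x)=0$ for some $x\neq y$. Name these two points so that $\widehat Q(u,x)\le\widehat Q(u,y)$. The $\ast$--transitive relation $S=Q\langle x,y;1\rangle=T(Q[x,y])$ belongs to $\mathcal R$. Since $\sigma_Q(x,y)=1$, Proposition \ref{prop:arc} gives $Q\sqsubseteq S$, and so $P\sqsubseteq S$. For $b\ne u$,
\[
\widehat Q(u,x)\ast\widehat Q(y,b)\le\widehat Q(u,y)\ast\widehat Q(y,b)\le\widehat Q(u,b)=Q(u,b),
\]
hence $S(u,b)=Q(u,b)$. For $b=u$ the same equality follows from (C1). Therefore $S\in\mathcal C_D$. As $S(x,y)=1$, this contradicts maximality.

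So $Q$ is total and we may take $Q_u=Q$. Both intersection formulas follow, because every $\ast$--transitive relation containing $R$ contains $T(R)$.
\end{proof}

\begin{remark}
For $\ast$--transitive $R$ we recover Theorem \ref{th:G} without its hypothesis (ii). The last assertion is the fuzzy form of Theorem \ref{th:duggan} requested in \cite[Section 7, problem (1)]{georgescu}.
\end{remark}

If $Q$ is total and $\ast$--transitive, the class $\{Q\}$ is closed upward and arc--receptive. So a conclusion stronger than totality requires a further assumption on the class.

\begin{definition}
A class $\mathcal R$ is \emph{fully receptive} if $Q\langle x,y;c\rangle\in\mathcal R$ whenever $Q\in\mathcal R$ is $\ast$--transitive, $x\ne y$ and $Q(x,y)\le c\le\sigma_Q(x,y)$.
\end{definition}

Such a class is arc--receptive, because $\sigma(0,0)=1$.

\begin{theorem}\label{th:B}
Let $\ast$ be any left--continuous t--norm and $\mathcal R$ a closed upward and fully receptive class on $X$. Let $R$ be $\ast$--consistent, with $T(R)\in\mathcal R$.

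(i) There is a saturated $\ast$--transitive $Q\in\mathcal R$ with $T(R)\sqsubseteq Q$.

(ii) For all $u,v\in X$ there is a nearly saturated $\ast$--transitive $Q\in\mathcal R$ with $T(R)\sqsubseteq Q$ and $Q(u,v)=T(R)(u,v)$.

\noindent In both cases $Q$ is a $\ast$--compatible extension of $R$.
\end{theorem}

\begin{proof}
Put $P=T(R)$. The last assertion follows from Lemma \ref{lem:cons} (ii).

(i) Let $Q$ be maximal in $\mathcal C_\emptyset$, let $x\ne y$ and put $c=\sigma_Q(x,y)$. By full receptivity, Proposition \ref{prop:arc} and Lemma \ref{lem:cons} (i), we have $Q\langle x,y;c\rangle\in\mathcal C_\emptyset$. Maximality gives $Q(x,y)=c$.

(ii) If $u=v$, use (i) and (C1). Otherwise let $D=\{(u,v)\}$, take $Q$ maximal in $\mathcal C_D$, and put
\[
f(x)=\widehat Q(u,x),\qquad g(x)=\widehat Q(x,v),\qquad\alpha=Q(u,v).
\]
Then $f(x)\ast g(x)\le\widehat Q(u,v)=\alpha$ for all $x$. Let $x\neq y$, and let $c$ be the right side of (\ref{eq:near}). Lemma \ref{lem:sigma} (i) and (\ref{eq:hat}) give $Q(x,y)\le c\le\sigma_Q(x,y)$. As in (i), $S=Q\langle x,y;c\rangle$ belongs to $\mathcal C_\emptyset$. Moreover
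\[
S(u,v)=\alpha\vee f(x)\ast c\ast g(y)=\alpha,
\]
so $S\in\mathcal C_D$. Maximality gives $Q(x,y)=c$, which is (\ref{eq:near}).
\end{proof}

\section{Particular cases}

We specialize first the class and then the t--norm. Let $E$ be a symmetric fuzzy preorder on $X$, and consider

$\bullet$ $\mathcal R_1$, the class of irreflexive $\ast$--transitive relations;

$\bullet$ $\mathcal R_2$, the class of fuzzy preorders;

$\bullet$ $\mathcal R_3$, the class of all $\ast$--transitive relations;

$\bullet$ $\mathcal R_4$, the class of $\ast$--transitive $Q\supseteq E$ with $Q(x,y)\ast Q(y,x)\le E(x,y)$ for all $x,y$. These are the fuzzy orderings of \cite{bk}.

\begin{lemma}\label{lem:classes}
The classes $\mathcal R_1,\dots,\mathcal R_4$ are closed upward and fully receptive.
\end{lemma}

\begin{proof}
They are closed upward by (\ref{eq:chain}), which holds for any non--empty chain. By (C1) and (C3), each class contains all $\ast$--transitive conservative extensions of its members. Full receptivity follows from Proposition \ref{prop:arc}.
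\end{proof}

Theorems \ref{th:A} and \ref{th:B} now give fuzzy forms of the theorems of Szpilrajn and Dushnik--Miller ($i=1$) and of Hansson and Donaldson--Weymark ($i=2$).

\begin{theorem}\label{th:classes}
Let $1\le i\le4$ and $R\in\mathcal R_i$. Then $R$ has a saturated $\ast$--compatible extension in $\mathcal R_i$. It is the intersection of its nearly saturated $\ast$--compatible extensions in $\mathcal R_i$, every infimum being attained. It is also the intersection of at most $|X|$ total $\ast$--compatible extensions in $\mathcal R_i$.
\end{theorem}

Suzumura's theorem takes the following form.

\begin{theorem}\label{th:suz}
The following conditions on a fuzzy relation $R$ are equivalent:

(i) $R$ is $\ast$--consistent;

(ii) $R$ has a saturated, $\ast$--transitive and $\ast$--compatible extension;

(iii) $R$ has a $\ast$--transitive and $\ast$--compatible extension.
\end{theorem}

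\begin{proof}
Theorem \ref{th:B} for $\mathcal R_3$ gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. If $Q$ is as in (iii), then $T(R)\subseteq Q$. Hence $T(R)(x,y)\ast R(y,x)\le Q(x,y)\ast R(y,x)\le R(x,y)$, which is (i).
\end{proof}

Call a pair $(p,q)$ \emph{saturated} if $\sigma(p,q)=p$ and $\sigma(q,p)=q$. A relation $Q$ is saturated iff all the pairs $(Q(x,y),Q(y,x))$ with $x\ne y$ are saturated. We compute these pairs for two families of t--norms.

\begin{proposition}\label{prop:inv}
If the negation is involutive, then saturation, near saturation and $\ast$--linearity coincide.
\end{proposition}

\begin{proof}
If $\neg q\le p$, the choice $w=\neg q$ in the definition of $\sigma(q,p)$ gives $\sigma(q,p)\le\neg q\to0=q$. Hence $\ast$--linear relations are saturated. By Lemma \ref{lem:sigma} (i), the same computation shows that $\sigma(p,q)=p$ implies $\sigma(q,p)=q$. The remaining implications now follow from Lemma \ref{lem:total}.
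\end{proof}

For a continuous t--norm we use the ordinal sum theorem \cite{hajek}, \cite{klement}. It provides a family of disjoint open intervals $(e_i,d_i)\subseteq[0,1]$, the \emph{components}, with two properties. First, $a\ast b=a\wedge b$ unless $a$ and $b$ lie in the same component. Second, each $[e_i,d_i]$ is closed under $\ast$, and an increasing bijection $\varphi_i:[e_i,d_i]\to[0,1]$ carries $\ast$ either to the product $ab$ or to the \L ukasiewicz t--norm $\max(0,a+b-1)$.

\begin{proposition}\label{prop:cont}
For a continuous t--norm, $(p,q)$ is saturated iff one of the following holds:

(a) $p\vee q=1$;

(b) $p$ and $q$ lie in the same product component;

(c) $p$ and $q$ lie in the same \L ukasiewicz component and $\varphi_i(p)+\varphi_i(q)\ge1$.
\end{proposition}

\begin{proof}
By continuity, every $w\le q$ has the form $q\ast r$. Hence $\sigma(p,q)$ is the largest $c$ with $q\ast c=q\ast p$. In particular $\sigma(1,q)=1$ and $\sigma(q,1)=q$, so the pairs in (a) are saturated.

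By symmetry it remains to consider $q\le p<1$. If $p$ and $q$ are not in a common component, then $q\ast p=q$ and $\sigma(p,q)=1\ne p$. If $p,q\in(e_i,d_i)$, then $q\ast p<q=q\ast d_i$. Thus $p\le\sigma(p,q)<d_i$, and $\sigma(p,q)$ can be computed inside the component. In the product case it equals $p$. In the \L ukasiewicz case $\varphi_i(\sigma(p,q))=\varphi_i(p)\vee(1-\varphi_i(q))$. The same formulas hold with $p$ and $q$ exchanged, which gives (b) and (c).
\end{proof}

\begin{remark}
Saturation is therefore strong totality for the G\"odel t--norm. It is $\ast$--linearity for the product and \L ukasiewicz t--norms. In these cases, as in Proposition \ref{prop:inv}, we meet axioms already studied in \cite{bk}. If a continuous t--norm has an idempotent $e\in(0,1)$, saturation is strictly stronger than $\ast$--linearity: here $\neg e\le e$, so $M(e,e)$ is $\ast$--linear, but it is not saturated.
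\end{remark}

\begin{example}\label{ex:sum}
Let $a\ast b=\max(\frac12,a+b-1)$ for $a,b\ge\frac12$, and $a\ast b=a\wedge b$ otherwise. Every relation with positive values is $\ast$--linear, however small these values are. A saturated relation satisfies, for all $x\ne y$,
\[
Q(x,y)\vee Q(y,x)=1\qquad\text{or}\qquad Q(x,y)+Q(y,x)\ge\tfrac32 .
\]
\end{example}

\section{Optimality of saturation}

A class $\mathcal L$ of fuzzy preorders, on arbitrary non--empty sets, is \emph{hereditary} if it is closed under restriction to non--empty subsets. Totality, $\ast$--linearity, strong totality, saturation and near saturation define hereditary classes. So does any condition imposed on all pairs, all triples, or all tuples of alternatives.

To bound what an extension can achieve, we surround a given preorder by auxiliary alternatives. Compatibility at these alternatives then limits the degrees between the original ones.

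\begin{lemma}\label{lem:freeze}
Let $Q$ be a fuzzy preorder on $X$. Let $f,g:X\to[0,1]$ and $\alpha\in[0,1]$ satisfy $f(x)\ast Q(x,y)\ast g(y)\le\alpha$ for all $x,y\in X$. There are a set $Y\supseteq X$, points $s,t\in Y$ and a fuzzy preorder $R$ on $Y$ such that, for every $\ast$--transitive $\ast$--compatible extension $S$ of $R$ and all distinct $x,y\in X$:

(i) $Q(x,y)\le S(x,y)\le\sigma_Q(x,y)$;

(ii) if $S(s,t)=R(s,t)$, then $S(x,y)\le f(x)\ast g(y)\to\alpha$.
\end{lemma}

\begin{proof}
Form $Y$ by adding to $X$ two new points $s,t$, and a new point $a_{x,y,w}$ for all distinct $x,y\in X$ and all $w\le Q(y,x)$. Let $G$ be the relation on $Y$ which agrees with $Q$ on $X^2$, has the values
\[
G(y,a_{x,y,w})=w,\qquad G(a_{x,y,w},x)=1,
\]
\[
G(s,z)=f(z),\qquad G(z,t)=g(z)\qquad(z\in X),
\]
and vanishes elsewhere. Put $R=\widehat{T(G)}$.

Consider a path of positive $G$--weight. Neither $s$ nor $t$ can be an interior point of it. An interior occurrence of $a_{x,y,w}$ is preceded by $y$ and followed by $x$. Deleting this occurrence replaces the factor $w\ast1$ by $Q(y,x)\ge w$, so it does not decrease the weight. Hence $T(G)$ can be computed from the paths whose interior points lie in $X$. Since $Q$ is a fuzzy preorder, we obtain
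\[
R(x,a_{x,y,w})\le Q(x,y)\ast w,\qquad
R(s,t)\le\bigvee_{x,y\in X}f(x)\ast Q(x,y)\ast g(y)\le\alpha .
\]

(i) The first inequality follows from $G\subseteq R\subseteq S$. Let $w\le Q(y,x)$ and $a=a_{x,y,w}$. Since $R(a,x)=1$, compatibility gives $S(x,a)\le R(x,a)$. Therefore
\[
S(x,y)\ast w\le S(x,y)\ast S(y,a)\le S(x,a)\le R(x,a)\le Q(x,y)\ast w .
\]
As $w$ was arbitrary, $S(x,y)\le\sigma_Q(x,y)$.

(ii) We have $f(x)\ast S(x,y)\ast g(y)\le S(s,x)\ast S(x,y)\ast S(y,t)\le S(s,t)=R(s,t)\le\alpha$.
\end{proof}

\begin{theorem}\label{th:opt}
Let $\ast$ be any left--continuous t--norm and $\mathcal L$ a hereditary class of fuzzy preorders.

(i) Every fuzzy preorder has a $\ast$--compatible extension in $\mathcal L$ iff $\mathcal L$ contains all saturated fuzzy preorders.

(ii) Every fuzzy preorder is the intersection of its $\ast$--compatible extensions in $\mathcal L$, with every infimum attained, iff $\mathcal L$ contains all nearly saturated fuzzy preorders.
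\end{theorem}

\begin{proof}
Both conditions are sufficient by Theorem \ref{th:classes}. We prove that they are necessary.

(i) Let $Q$ be a saturated fuzzy preorder on $X$. Take $R$ from Lemma \ref{lem:freeze}, with $f=g=0$ and $\alpha=1$, and let $S\in\mathcal L$ be a $\ast$--compatible extension of $R$. By part (i) of the lemma, $S(x,y)=Q(x,y)$ for distinct $x,y\in X$. Both relations are reflexive, so $Q$ is the restriction of $S$ to $X$. Thus $Q\in\mathcal L$.

(ii) Let $Q$ be a nearly saturated fuzzy preorder, with data $f,g,\alpha$. The hypothesis of Lemma \ref{lem:freeze} holds for $x\ne y$ by (\ref{eq:near}), and for $x=y$ because $f(x)\ast g(x)\le\alpha$. Take $R,s,t$ from the lemma. By assumption, $R$ has a $\ast$--compatible extension $S\in\mathcal L$ with $S(s,t)=R(s,t)$. For distinct $x,y\in X$,
\[
Q(x,y)\le S(x,y)\le\sigma_Q(x,y)\wedge\big(f(x)\ast g(y)\to\alpha\big)=Q(x,y).
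\]
Again $Q$ is a restriction of $S$, so $Q\in\mathcal L$.
\end{proof}

As an application we obtain the sharp quantitative form of totality. Put
\[
\tau(\ast)=\bigwedge\{p\in[0,1]\mid\sigma(p,p)=p\}.
\]

\begin{corollary}\label{cor:tau}
For $\lambda\in[0,1]$ the following are equivalent:

(i) every $\ast$--consistent relation, on any set, has a $\ast$--transitive $\ast$--compatible extension $Q$ with $Q(x,y)\vee Q(y,x)\ge\lambda$ for all $x\neq y$;

(ii) $\lambda\le\tau(\ast)$.

\noindent Moreover, $\tau(\ast)=1$ iff $\ast$ is the G\"odel t--norm.
\end{corollary}

\begin{proof}
If $(p,q)$ is saturated and $q\le p$, then $p\le\sigma(p,p)\le\sigma(p,q)=p$. So every saturated pair satisfies $p\vee q\ge\tau(\ast)$, and (ii)$\Rightarrow$(i) follows from Theorem \ref{th:suz}.

The inequality in (i) defines a hereditary class of fuzzy preorders. If (i) holds, Theorem \ref{th:opt} shows that this class contains $M(p,p)$ whenever $\sigma(p,p)=p$. This gives (ii).

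We have $\tau(\wedge)=1$ by Proposition \ref{prop:cont}. If $a\ast a<a$, let $M(p,q)$ be a saturated conservative extension of $M(a,a)$, given by Theorem \ref{th:B}. Then $p,q\ge a$ and $p\ast q=a\ast a<a$. So neither $p$ nor $q$ is $1$, and $\tau(\ast)\le p\vee q<1$.
\end{proof}

For a continuous t--norm, Proposition \ref{prop:cont} shows that $\tau(\ast)$ is the infimum of $1$, the left endpoints of the product components, and the points $\varphi_i^{-1}(\frac12)$ of the \L ukasiewicz components. It equals $0$ for the product, $\frac12$ for the \L ukasiewicz t--norm and $\frac34$ in Example \ref{ex:sum}.

Finally, we compute what is obtained by intersecting only the saturated extensions. This explains why Theorem \ref{th:B} needs two notions.

\begin{theorem}\label{th:int}
Let $R$ be $\ast$--consistent, $P=T(R)$, $u\ne v$, and
\[
m=\bigwedge_{a,b\in X}\big(\widehat P(a,v)\ast\widehat P(u,b)\ast R(b,a)\to R(a,b)\big).
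\]
As $Q$ ranges over the saturated, $\ast$--transitive and $\ast$--compatible extensions of $R$, the least value of $Q(u,v)$ exists and equals $\sigma(P(u,v),m)$.
\end{theorem}

\begin{proof}
Let $Q$ be any $\ast$--transitive $\ast$--compatible extension of $R$. Since $P\subseteq Q$, (\ref{eq:hat}) gives
\[
\widehat P(a,v)\ast Q(v,u)\ast\widehat P(u,b)\ast R(b,a)\le Q(a,b)\ast R(b,a)\le R(a,b).
\]
Thus $Q(v,u)\le m$, and in particular $P(v,u)\le m$. If $Q$ is saturated, Lemma \ref{lem:sigma} (iii) gives $Q(u,v)=\sigma(Q(u,v),Q(v,u))\ge\sigma(P(u,v),m)$.

Now put $P'=P\langle v,u;m\rangle$. The $\ast$--consistency of $R$ and the definition of $m$ show that $P'$ is a $\ast$--compatible extension of $R$. By Proposition \ref{prop:arc} it is $\ast$--transitive, with $P'(v,u)=m$ and $P'(u,v)=P(u,v)$. Theorem \ref{th:B} for $\mathcal R_3$ provides a saturated $\ast$--transitive $Q$ with $P'\sqsubseteq Q$. This $Q$ is a $\ast$--compatible extension of $R$ by Lemma \ref{lem:cons} (ii), and (C2) gives $Q(u,v)\le\sigma(P(u,v),m)$.
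\end{proof}

\begin{corollary}
The following are equivalent:

(i) for every $\ast$--consistent $R$, the intersection of its saturated, $\ast$--transitive and $\ast$--compatible extensions is $T(R)$;

(ii) the negation of $\ast$ is involutive.
\end{corollary}

\begin{proof}
Theorem \ref{th:B} (ii) and Proposition \ref{prop:inv} give (ii)$\Rightarrow$(i). Conversely, let $Q$ be a saturated $\ast$--compatible extension of $M(p,0)$. Then $Q(y,x)\le\neg p$, and so $Q(x,y)\ge\neg Q(y,x)\ge\neg\neg p$. Hence (i) forces $p\ge\neg\neg p$ for every $p$.
\end{proof}

\section{Conclusions}

For every left--continuous t--norm we have obtained the following.

(a) Duggan's General Extension Theorem holds for closed upward and arc--receptive classes of fuzzy relations. The transitivity hypothesis of \cite{georgescu} is not needed, and one extension for each alternative suffices to recover $T(R)$.

(b) In closed upward and fully receptive classes one can find a saturated extension, and $T(R)$ is an intersection of nearly saturated extensions. All these extensions keep the diagonal and the degrees of indifference of $T(R)$.

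(c) Among hereditary properties of fuzzy preorders, saturation is the strongest for which $\ast$--compatible extensions always exist. Near saturation is the strongest for which an intersection representation with attained infima always exists.

Two questions are not answered here.

(1) Theorem \ref{th:opt} (ii) requires the infima to be attained. Which hereditary classes give an intersection representation when this requirement is dropped?

(2) For a given t--norm and $|X|=n$, what is the least number of extensions which always suffices to recover $T(R)$ in Theorem \ref{th:A}? We have shown that it is at most $n$.

\end{document}
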